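\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\lo}{\underline{\ell}}
\newcommand{\hi}{\overline{\ell}}

\begin{document}

\title{Fragility of Confounded Learning for Every Private Signal\\ and All but Countably Many Type Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study observational learning with two states, two opposed preference types and a public payoff shock under which both types can still act on their private information. Wang (2021) showed that almost every such shock eliminates confounded learning, provided that the private signal has continuous bounded densities and avoids an unspecified set of first category. We prove this for \emph{every} informative signal that never reveals the state with certainty, as long as the share of the two types avoids a countable set that depends on the signal and the payoffs. ``Countable'' is best possible. For a fixed share and a generic continuous density, we also show that the exceptional shocks are isolated, and that every sufficiently small nonzero shock works.
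\end{abstract}

\section{Introduction}

People who face an unfamiliar choice look at what others have chosen. What they see can be hard to read. A hiking trail may be crowded because it is easy and attracts beginners, or because it is difficult and attracts experts. If both explanations predict the same crowd, the crowd says nothing about the trail, even though every hiker acted on something he or she knew.

The theory of learning from the actions of others begins with Banerjee \cite{Ban} and Bikhchandani, Hirshleifer and Welch \cite{BHW}, who showed that rational players can herd on a wrong action. Smith and S\o rensen \cite{SS} showed that, with common preferences, signals of unbounded strength lead to the truth. Arieli and Mueller-Frank \cite{AMF} and Kartik, Lee, Liu and Rappoport \cite{KLLR} give conditions for learning with richer sets of states and actions.

Smith and S\o rensen also found an obstacle that strong signals do not remove. When types have opposed preferences, the public belief can converge to a point $x$ at which everybody uses private information and yet
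\begin{equation}\label{eq:one}
\Pr(b\mid x,A)=\Pr(b\mid x,B).
\end{equation}
Here $A,B$ are the states and $b$ is one of two actions. They call this \emph{confounded learning}. Danenberg and Wolitzky \cite{DW} have recently found forms of confounding when players observe outcomes instead of actions.

Wang \cite{W} asked whether confounded learning survives when a publicly observed shock sometimes adds $c$ to the payoff of action $b$. A confounded belief must then solve two equations,
\begin{equation}\label{eq:two}
\Pr(b\mid x,A,0)=\Pr(b\mid x,B,0),\qquad \Pr(b\mid x,A,c)=\Pr(b\mid x,B,c).
\end{equation}
Wang's theorem concerns signals with continuous bounded densities. It says that, outside a first category set of such signals, no confounded belief solves \eqref{eq:two} for almost every $c$. It also rules out, for small $c$, beliefs that are confounded without the shock and herding with it. To our knowledge this is the best result available on the question. It does not say which signals are exceptional, and it does not cover signals with atoms, singular parts or discontinuous densities.

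This article removes the restriction on signals. Let $p$ be the population share of the first type. As in \cite{W}, we consider shocks under which some public belief leaves both types using their signals.
\begin{itemize}
\item For every informative signal that is never fully revealing, and all but countably many $p$, almost every shock eliminates confounded learning (Theorem \ref{thm:main}). If the signal has unbounded strength, learning is then complete (Corollary \ref{cor:complete}).
\item For every $p$ and a generic continuous bounded density, the exceptional shocks are isolated and do not accumulate at zero (Theorem \ref{thm:generic}). This strengthens Wang's conclusion in its original order of quantifiers.
\item No belief is confounded in one regime and herding in the other, whether or not the shock is small (Proposition \ref{prop:mixed}).
\item Any countable set of shares is exceptional for some signal, and ``almost every shock'' cannot be replaced by ``every nonzero shock'' (Proposition \ref{prop:sharp}).
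\end{itemize}

The model and the question are Wang's, but the proof of Theorem \ref{thm:main} is different. Wang approximates a signal by real analytic ones, which cannot give a statement about every signal. We use only that the difference of the two signal distribution functions first rises and then falls. Each share $p$ then determines a monotone curve of pairs of cutoffs at which actions are uninformative. A shock moves the pair of cutoffs along a second family of curves, which depends only on the payoffs. Apart from countably many shares, confounding can survive a positive measure of shocks only if the first curve is tangent to the second family on a set of positive length. We prove that this happens for at most countably many $p$.

That proof uses the closed hexagons of classical web geometry \cite{BB,PP}. The idea that curvature obstructs even very rough solutions of a functional equation appears in Christ's work on sublevel sets \cite{C1,C2}. His estimates bound the area of planar sets, while we need to control individual curves, so we give a separate argument.

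Section \ref{sec:model} describes the model and Section \ref{sec:solution} solves it. Section \ref{sec:types} classifies long run beliefs. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}.

\section{Model with Public Payoff Shock}\label{sec:model}

We use the model of \cite{W}, without its assumptions on densities. Nature draws a state $A$ or $B$ from a prior that gives positive weight to both. In each period $t\ge1$ a new player chooses $a$ or $b$. The player is of the match type with probability $p\in(0,1)$ and of the mismatch type otherwise. If the current shock is $c$, the payoffs are
\[
\begin{array}{c|cc}
\text{match}&a&b\\\hline A&u&c\\ B&0&1+c
\end{array}
\qquad\qquad
\begin{array}{c|cc}
\text{mismatch}&a&b\\\hline A&0&v+c\\ B&1&c
\end{array}
\]
The numbers $u,v>0$ satisfy $u\ne v$ and are fixed throughout. Shocks lie in the interval
\[
I=(-\min\{1,v\},\ \min\{1,u\}),
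\]
on which neither type has a dominant action. They are i.i.d.\ with a law $\pi$. In the \emph{shock model with shock $c\neq0$}, the support of $\pi$ is $\{0,c\}$.

Each player sees all earlier actions, all shocks up to the current one, his or her own type, and a private signal. Signals are i.i.d.\ given the state. Types and shocks are independent across periods, of each other, and of the state and the signals.

We record a signal by its log likelihood ratio $\ell\in\R$ in favor of $A$. The corresponding direct signal in \cite{W} is $s=e^\ell/(1+e^\ell)$. A \emph{private signal} is thus any pair of distribution functions $F^A\neq F^B$ on $\R$ with
\[
dF^B(\ell)=e^{-\ell}\,dF^A(\ell).
\]
This says only that the signal is informative and never fully revealing. Let $\lo<0<\hi$ be the infimum and the supremum of its support. The signal has \emph{unbounded strength} if $\lo=-\infty$ and $\hi=+\infty$. Indifferent players may follow any commonly known tie-breaking rule.

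\section{Solution of the Shock Model}\label{sec:solution}

Let $\rho_t$ be the probability of $B$ given the public history before period $t$. We call $x_t=\log(\rho_t/(1-\rho_t))$ the public belief. Define
\[
\alpha(c)=\log\frac{1+c}{u-c},\qquad \beta(c)=\log\frac{v+c}{1-c}.
\]
Both functions are strictly increasing on $I$. At public belief $x$ and shock $c$, the cutoffs of the two types are
\begin{equation}\label{eq:cutoffs}
y_c=x+\alpha(c),\qquad z_c=x-\beta(c).
\end{equation}
Comparing expected payoffs shows that, apart from ties, a match type chooses $b$ exactly when $\ell<y_c$, and a mismatch type exactly when $\ell>z_c$.

Put $D=F^B-F^A$. Since $dD=(e^{-\ell}-1)\,dF^A$, the function $D$ is nondecreasing on $(-\infty,0]$, continuous at $0$ and nonincreasing on $[0,\infty)$, and it tends to $0$ at $\pm\infty$. Let $\D(\ell)$ be the closed interval with endpoints $D(\ell-)$ and $D(\ell)$. It is a single point unless $\ell$ is an atom. The correspondence $\D$ has a closed graph, and
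\begin{equation}\label{eq:zeros}
0\in\D(\ell)\iff \ell\notin(\lo,\hi),\qquad\qquad \D(\ell)=\{0\}\ \text{ if }\ell\notin[\lo,\hi].
\end{equation}
However ties are broken,
\begin{equation}\label{eq:diff}
\Pr(b\mid x,B,c)-\Pr(b\mid x,A,c)=p\,d_1-(1-p)\,d_2
\end{equation}
for some $d_1\in\D(y_c)$ and $d_2\in\D(z_c)$.

\begin{definition}
A belief $x\in\R$ is \emph{stationary at $c$} if the intervals $p\,\D(y_c)$ and $(1-p)\,\D(z_c)$ intersect.
\end{definition}

The next lemma is the martingale argument of \cite{SS}, in a form that allows atoms.

\begin{lemma}\label{lem:limit}
Almost surely, either the public belief converges to certainty of the true state, or $x_t$ converges to a finite limit that is stationary at $\pi$-almost every $c$.
\end{lemma}

\begin{proof}
The bounded martingale $\rho_t$ converges almost surely and in $L^1$ to the probability $\rho_\infty$ of $B$ given the whole history. Hence, when $\rho_\infty\in\{0,1\}$, it almost surely identifies the true state.

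Let $\gamma(x,c)$ be the distance between $p\,\D(y_c)$ and $(1-p)\,\D(z_c)$. It is lower semicontinuous because $\D$ is bounded with a closed graph. By Bayes' rule, the expectation of $|\rho_{t+1}-\rho_t|$ given the history and the current shock is $2\rho_t(1-\rho_t)$ times the absolute value of \eqref{eq:diff}. Therefore
\[
E\Big[2\rho_t(1-\rho_t)\int\gamma(x_t,c)\,\pi(dc)\Big]\le E|\rho_{t+1}-\rho_t|\longrightarrow0 .
\]
By Fatou's lemma, $\int\gamma(x_\infty,c)\,\pi(dc)=0$ almost surely on $\{0<\rho_\infty<1\}$.
\end{proof}

\section{Different Types of Long Run Learning}\label{sec:types}

A type is \emph{active} if its cutoff lies in $(\lo,\hi)$. The distance between the cutoffs does not depend on $x$. So some belief makes both types active exactly when the shock lies in the open interval
\[
C=\{c\in I:\ |\alpha(c)+\beta(c)|<\hi-\lo\}.
\]
As in \cite{W}, we study shocks in $C$ and assume $0\in C$. For a signal of unbounded strength, $C=I$.

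\begin{definition}
A belief $x$ is \emph{confounded at $c$} if $p\,\D(y_c)$ and $(1-p)\,\D(z_c)$ share a positive number. It is \emph{herding at $c$} if neither type is active.
\end{definition}

By \eqref{eq:zeros}, a stationary belief is confounded or herding. For an atomless signal, $x$ is confounded at $c$ exactly when both types are active and
\begin{equation}\label{eq:G}
G(x,c):=p\,D(y_c)-(1-p)\,D(z_c)=0,
\end{equation}
which is the condition in \cite{W}. With atoms, our definition covers all tie-breaking rules at once.

Wang calls a long run belief \emph{mixed} if it is confounded at one of $0,c$ and herding at the other, and excludes one of these two cases for small $c$. In fact neither case occurs anywhere in $C$.

\begin{proposition}\label{prop:mixed}
For every private signal, every $p$ and all distinct $c,c'\in C$, no belief is confounded at $c$ and herding at $c'$.
\end{proposition}

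\begin{proof}
If $x$ is confounded at $c$, both cutoffs lie in $[\lo,\hi]$. Passing to $c'$ strictly raises one cutoff and strictly lowers the other. If neither type is then active, the raised cutoff is at least $\hi$ and the lowered one is at most $\lo$. This contradicts $c'\in C$.
\end{proof}

A belief that is stationary at both $0$ and $c\in C\setminus\{0\}$ is therefore herding at both or confounded at both. It remains to study the second case.

\section{Fragility of Confounded Learning}\label{sec:results}

For a given signal, the set of \emph{exceptional shocks} is
\[
\Sigma_p=\{c\in C\setminus\{0\}:\ \text{some belief is confounded both at $0$ and at $c$}\}.
\]
The shock model admits no confounded learning if $c\notin\Sigma_p$. Below, ``null'' refers to Lebesgue measure, and countable sets may be finite or empty.

\begin{theorem}\label{thm:main}
For every private signal with $0\in C$ there is a countable set $P\subset(0,1)$ such that $\Sigma_p$ is null for every $p\notin P$.

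Consequently, for $p\notin P$, almost every $c\in C$ and every prior, the public belief in the shock model almost surely converges either to the truth or to a belief that is herding both with and without the shock.
\end{theorem}

The second paragraph follows from the first by Lemma \ref{lem:limit} and Proposition \ref{prop:mixed}.

Next we fix $p$ and vary the signal, as in \cite{W}. Fix $\lo<0<\hi$, possibly infinite, with $0\in C$, and let $(\underline s,\overline s)$ be the corresponding range of $s$. Describe a signal by the average $g=(f^A+f^B)/2$ of the two densities of $s$, so that $f^A=2sg$ and $f^B=2(1-s)g$. The signals with continuous bounded densities form the set
\[
\mathcal G=\Big\{g\ge0\text{ bounded and continuous on }(\underline s,\overline s):\ \int g\,ds=1,\ \int sg\,ds=\tfrac12\Big\}.
\]
With the supremum norm of $g$, this is a complete metric space.\footnote{The same set is given the norm $\|f^A\|_\infty$ in \cite{W}. The two norms are equivalent if $\underline s>0$. If $\underline s=0$, the set is of first category in itself under $\|f^A\|_\infty$, so every property is generic in that norm. Indeed, it is the union of the closed sets $\{f^A(s)\le ns\text{ for all }s\}$, and each has empty interior: add to $f^A$ a bump of height $\varepsilon$ on $(\delta,2\delta)$ with $\delta$ small, restore $\int f^A(s)\frac{1-2s}{s}\,ds=0$ with a bump of height $O(\varepsilon)$ to the right of $1/2$, and renormalize. This is why we use $\|g\|_\infty$.}

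\begin{theorem}\label{thm:generic}
Fix any $p\in(0,1)$. For all $g\in\mathcal G$ outside a set of first category, $\Sigma_p$ has no accumulation point in $C$. In particular, each compact subset of $C$ contains only finitely many exceptional shocks, and every sufficiently small nonzero shock eliminates confounded learning.
\end{theorem}

Theorem \ref{thm:generic} and Proposition \ref{prop:mixed} together contain the main theorem of \cite{W}. The next result shows that both kinds of exception in Theorem \ref{thm:main} are needed, and that countability of $P$ is optimal.

\begin{proposition}\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[(a)] For every $p$ there is a signal of unbounded strength, with $g$ positive and continuous on $[0,1]$, for which $\Sigma_p$ contains all sufficiently small nonzero shocks.
\item[(b)] For every countable $Q\subset(0,1)$ there is an atomless signal with $0\in C$ such that, for each $p\in Q$, the set $\Sigma_p$ contains all sufficiently small nonzero shocks.
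\item[(c)] Suppose that the signal has unbounded strength and $D$ is real analytic, as for Gaussian signals. Then every $\Sigma_p$ is countable, but $\Sigma_p\ne\emptyset$ for uncountably many $p$.
\end{enumerate}
\end{proposition}

In these examples learning does fail for a suitable prior, since a public belief that starts at the confounded point never moves. We end with the consequence for complete learning.

\begin{corollary}\label{cor:complete}
For every signal of unbounded strength and all but countably many $p$, the public belief converges almost surely to the truth, from every prior, in each of the following cases:
\begin{enumerate}
\item[(i)] in the shock model, for almost every $c\in I$;
\item[(ii)] for every shock law $\pi$ on $I$ that is not singular with respect to Lebesgue measure, however small its support.
\end{enumerate}
\end{corollary}

\section{Proof of Main Results}\label{sec:proofs}

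Theorem \ref{thm:main} and Corollary \ref{cor:complete} rest on the following statement.

\begin{proposition}\label{prop:null}
For every private signal there is a countable set $P_1\subset(0,1)$ with the following property. If $p\notin P_1$ and $N\subset\R$ is null, then the set of $c\in I$ at which some belief in $N$ is confounded is null.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $N_p$ be the set of beliefs that are confounded at $0$ when the share is $p$. Remove the countably many $x$ for which $y_0$ or $z_0$ is a jump of $D$. The rest of $N_p$ is the Borel set defined by $pD(y_0)=(1-p)D(z_0)>0$. These sets are disjoint for different $p$, so only countably many have positive measure. Let $P$ consist of these shares and of $P_1$. For $p\notin P$, apply Proposition \ref{prop:null} with $N=N_p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:complete}]
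Take $p\notin P$. No finite belief is herding, so (i) follows from Theorem \ref{thm:main}. If a finite belief $x$ were stationary at $\pi$-almost every $c$, it would be confounded at those shocks. Proposition \ref{prop:null} with $N=\{x\}$ would then make $\pi$ singular. So (ii) follows from Lemma \ref{lem:limit}.
\end{proof}

We prove Proposition \ref{prop:null} in the next three subsections, using two standard facts.
\begin{itemize}
\item[(F1)] (Area formula, \cite[Section 3.3]{EG}.) If $X$ is a Lipschitz function on an interval and $T$ is a Borel subset of it, then $\int_T|X'|=\int_\R\#(T\cap X^{-1}(x))\,dx$. In particular, $X'=0$ almost everywhere on the preimage of a null set.
\item[(F2)] (Differentiation of measures, \cite[Chapter 2]{Mat}.) Let $\mu,\nu$ be finite Borel measures on $\R$. Suppose that at each point $\xi$ of a Borel set $F$, the ratio $\nu([\xi-h,\xi+h])/\mu([\xi-h,\xi+h])$ has a limit in $[\Lambda^{-1},\Lambda]$ as $h\downarrow0$. Then $\Lambda^{-1}\mu(F)\le\nu(F)\le\Lambda\mu(F)$.
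\end{itemize}

\subsection{How a Shock Moves the Cutoffs}

The gap $w=y_c-z_c=\alpha(c)+\beta(c)$ is a smooth increasing diffeomorphism from $I$ onto $\R$. Write $c(w)$ for its inverse. For fixed $x$, the point $(y_c,-z_c)$ moves along a curve of slope
\[
\sigma(w)=\frac{\beta'(c(w))}{\alpha'(c(w))}>0 .
\]
With derivatives taken in $w$, put
\[
K=\log\sigma,\qquad k=K',\qquad j=k'\,(1+1/\sigma).
\]
The next lemma is the nondegeneracy property of the payoffs that we need.

\begin{lemma}\label{lem:curv}
The function $j'+kk'$ has only finitely many zeros.
\end{lemma}

\begin{proof}
We have $\alpha'=\frac1{u-c}+\frac1{1+c}$ and $\beta'=\frac1{1-c}+\frac1{v+c}$. Set
\[
\hat\alpha=\frac1{u-c}-\frac1{1+c},\qquad \hat\beta=\frac1{1-c}-\frac1{v+c}.
\]
Then $\alpha''=\alpha'\hat\alpha$ and $d\hat\alpha/dc=((\alpha')^2+\hat\alpha^2)/2$, and likewise for $\beta$. Hence
\[
k=\frac{\hat\beta-\hat\alpha}{\alpha'+\beta'},\qquad
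\frac{dk}{dc}=\frac{\beta'-\alpha'}2+k\Big(\frac{\hat\alpha+\hat\beta}2-\frac{\alpha'\hat\alpha+\beta'\hat\beta}{\alpha'+\beta'}\Big)=\frac{(\beta'-\alpha')(1-k^2)}2 .
\]
Dividing by $dw/dc=\alpha'+\beta'$ gives
\[
k'=\frac{(\sigma-1)(1-k^2)}{2(\sigma+1)},\qquad j=\frac{(1-1/\sigma)(1-k^2)}2 .
\]
Since $(1/\sigma)'=-k/\sigma$, we obtain
\[
j'+kk'=\frac{k(1-k^2)}{2\sigma}+\frac{kk'}{\sigma}=\frac{k(1-k^2)}{1+\sigma}.
\]
Now $|k|<1$, because $|\hat\alpha|<\alpha'$ and $|\hat\beta|<\beta'$. Also, $k=0$ only where $\hat\alpha=\hat\beta$. These two rational functions have poles $\{u,-1\}$ and $\{1,-v\}$. As $u\ne v$, they are different functions and agree at only finitely many points.
\end{proof}

\subsection{Only Countably Many Curves Are Tangent}

Let $\varphi,\psi:\R\to\R$ be bounded, nondecreasing and right-continuous, with Stieltjes measures $\mu$ and $\nu$. Call a pair $(\xi,\eta)$ \emph{tangent} if $\varphi$ is continuous at $\xi$, $\psi$ is continuous at $\eta$, $\varphi(\xi+h)\ne\varphi(\xi)$ for all $h\neq0$, and
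\begin{equation}\label{eq:tangent}
\lim_{h\to0}\frac{\psi(\eta+h)-\psi(\eta)}{\varphi(\xi+h)-\varphi(\xi)}=\sigma\big(\varphi(\xi)+\psi(\eta)\big).
\end{equation}
For $r\in\R$, let
\[
E_r=\{\xi:\ (\xi,\xi+r)\text{ is tangent}\}.
\]
On $E_r$, the monotone curve $\xi\mapsto(\varphi(\xi),\psi(\xi+r))$ has the slope produced by a shock. The set $E_r$ is Borel, since by monotonicity and right-continuity the conditions involving $h$ can be tested on rational $h$.

\begin{proposition}\label{prop:tangent}
We have $\mu(E_r)=0$ for all but countably many $r$.
\end{proposition}

\begin{proof}
As $\varphi$ and $\psi$ are bounded, the right side of \eqref{eq:tangent} lies in a fixed interval $[\Lambda^{-1},\Lambda]$. By (F2),
\begin{equation}\label{eq:compare}
\Lambda^{-1}\mu(F)\le\nu(F+r)\le\Lambda\,\mu(F)\qquad\text{for every $r$ and every Borel }F\subset E_r .
\end{equation}

Suppose that $R=\{r:\mu(E_r)>0\}$ is uncountable. Give it the metric
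\[
|r-q|+\mu(E_r\,\triangle\,E_q)+\nu\big((E_r+r)\,\triangle\,(E_q+q)\big).
\]
This space embeds in $\R\times L^1(\mu)\times L^1(\nu)$, so it is separable. Delete the countably many points that have a countable neighborhood. The remaining set, still denoted by $R$, is nonempty and has no isolated points. We write $r_n\Rightarrow r$ if $r_n\in R\setminus\{r\}$ converges to $r\in R$ in this metric. Every $r\in R$ admits such a sequence.

We will repeatedly use the following observation. If the set on which the $n$th of a sequence of properties fails has $\mu$-measure tending to $0$, then $\mu$-almost every point has infinitely many of the properties. Limits at such a point are taken along the corresponding $n$.

\medskip\noindent\emph{Step 1. Let $r_n\Rightarrow r$ and $\tau_n=r_n-r$. For every Borel $F\subset E_r$,}
\begin{equation}\label{eq:shift}
\mu\{\xi\in F:\ \xi+\tau_n\notin F\}\longrightarrow0 .
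\end{equation}

Given $\varepsilon>0$, choose a compact $F_0\subset F$ and an open $O\supset F$ with $\mu(O\setminus F_0)<\varepsilon$. For large $n$ we have $F_0+\tau_n\subset O$. A point $\xi\in F$ with $\xi+\tau_n\notin F$ then lies in one of the four sets
\[
F\setminus F_0,\quad E_r\setminus E_{r_n},\quad \{\xi\in E_{r_n}:\xi+\tau_n\notin E_r\},\quad \{\xi\in E_{r_n}:\xi+\tau_n\in E_r\cap(O\setminus F)\}.
\]
The first has measure less than $\varepsilon$, and the measure of the second tends to $0$. The third, translated by $r_n$, is $(E_{r_n}+r_n)\setminus(E_r+r)$, so its measure tends to $0$ by \eqref{eq:compare}. The fourth, translated by $r_n$, is contained in $(E_r\cap(O\setminus F))+r$. Two applications of \eqref{eq:compare} bound its measure by $\Lambda^2\varepsilon$. This proves \eqref{eq:shift}.

\medskip
From now on fix $r\in R$. For $q\in R$, put
\[
H_q=E_q\cap E_r\cap(E_r+r-q).
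\]
For $\xi\in H_q$ and $\eta=\xi+q$, the pairs $(\xi,\eta)$, $(\xi,\xi+r)$ and $(\eta-r,\eta)$ are tangent. Write
\[
w=\varphi(\xi)+\psi(\eta),\qquad w_1=\varphi(\xi)+\psi(\xi+r),\qquad w_2=\varphi(\eta-r)+\psi(\eta).
\]

\noindent\emph{Step 2. For every $q\in R$ and $\mu$-almost every $\xi\in H_q$,}
\begin{equation}\label{eq:first}
k(w_1)+\sigma(w)\,k(w_2)=(1+\sigma(w))\,k(w).
\end{equation}

Take $r_n\Rightarrow r$, let $\tau_n=r_n-r$, and set
\[
(\xi_1,\xi_2,\xi_3)=(\xi,\ \xi+\tau_n,\ \eta-r),\qquad(\eta_1,\eta_2,\eta_3)=(\eta,\ \xi+r_n,\ \eta+\tau_n).
\]
Consider the hexagon formed by the six pairs
\begin{equation}\label{eq:hexagon}
(\xi_1,\eta_1),\ (\xi_2,\eta_2),\ (\xi_3,\eta_3)\qquad\text{and}\qquad(\xi_1,\eta_2),\ (\xi_2,\eta_3),\ (\xi_3,\eta_1).
\end{equation}
The differences between their second and first coordinates are $q,r,r_n$ and $r_n,q,r$. For $\xi\in H_q$, all six are therefore tangent provided that
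\[
\xi+\tau_n\in H_q,\qquad \xi\in E_{r_n},\qquad \xi+q-r\in E_{r_n}.
\]
The first condition fails on a subset of $H_q$ of vanishing measure, by Step 1. So does the second, since $r_n\Rightarrow r$. The subset on which the third fails, translated by $q$, lies in $(E_r\setminus E_{r_n})+r$. By \eqref{eq:compare}, its measure is at most $\Lambda^2\mu(E_r\setminus E_{r_n})\to0$. Hence, for almost every $\xi\in H_q$, all six pairs are tangent for infinitely many $n$.

Each triple in \eqref{eq:hexagon} uses every $\xi_i$ and every $\eta_i$ exactly once. So for each $h\ne0$, the quotients in \eqref{eq:tangent} have the same product over the two triples. Let $h\to0$ and take logarithms. With
\[
\epsilon_n=\varphi(\xi+\tau_n)-\varphi(\xi),\quad \delta_n=\psi(\eta+\tau_n)-\psi(\eta),\quad \delta_n'=\psi(\xi+r_n)-\psi(\xi+r),
\]
the result is
\[
\big[K(w_1+\delta_n'+\epsilon_n)-K(w_1+\delta_n')\big]+\big[K(w_2+\delta_n)-K(w_2)\big]=K(w+\epsilon_n+\delta_n)-K(w).
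\]
Tangency of $(\xi,\eta)$ and $(\xi,\xi+r)$ shows that $\epsilon_n\neq0$, that $\epsilon_n,\delta_n,\delta_n'\to0$, and that $\delta_n/\epsilon_n\to\sigma(w)$. Dividing by $\epsilon_n$ and passing to the limit gives \eqref{eq:first}.

\medskip\noindent\emph{Step 3. For every $q\in R$ and $\mu$-almost every $\xi\in H_q$,}
\begin{equation}\label{eq:second}
j(w)-j(w_2)+k(w)\big(k(w)-k(w_2)\big)=0 .
\end{equation}

Take $q_n\Rightarrow q$, and now let $\tau_n=q_n-q$. A point $\xi\in H_q$ belongs to $H_{q_n}$ if $\xi\in E_{q_n}$ and $\xi+\tau_n\in H_q$. Step 1, applied at $q$ with $F=H_q$, therefore gives $\mu(H_q\setminus H_{q_n})\to0$. So for almost every $\xi\in H_q$, equation \eqref{eq:first} holds for $q$ and for infinitely many $q_n$.

Fix such a $\xi$ and let $\delta_n=\psi(\eta+\tau_n)-\psi(\eta)$. By \eqref{eq:tangent}, $\delta_n$ tends to $0$ and is nonzero for large $n$. Replacing $q$ by $q_n$ leaves $w_1$ unchanged and adds $\delta_n$ to $w$. Since $(\eta-r,\eta)$ is tangent, it adds to $w_2$ the amount
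\[
\delta_n+\varphi(\eta-r+\tau_n)-\varphi(\eta-r)=\delta_n\big(1+1/\sigma(w_2)+o(1)\big).
\]
Subtract the two instances of \eqref{eq:first}, divide by $\delta_n$ and pass to the limit. Using $\sigma'=\sigma k$, we find
\[
\sigma(w)k(w)k(w_2)+\sigma(w)\,j(w_2)=\sigma(w)k(w)^2+(1+\sigma(w))\,k'(w).
\]
Dividing by $\sigma(w)$ gives \eqref{eq:second}.

\medskip\noindent\emph{Step 4. The contradiction.}
Take $r_n\Rightarrow r$ and $\tau_n=r_n-r$. We have $H_{r_n}=E_{r_n}\cap E_r\cap(E_r-\tau_n)$, so $\mu(E_r\setminus H_{r_n})\to0$ by Step 1. For almost every $\xi\in E_r$, equation \eqref{eq:second} thus holds with $q=r_n$ for infinitely many $n$. In that equation,
\[
w=\varphi(\xi)+\psi(\xi+r_n),\qquad w_2=\varphi(\xi+\tau_n)+\psi(\xi+r_n).
\]
These numbers are distinct, and both tend to $w_0(\xi)=\varphi(\xi)+\psi(\xi+r)$. Dividing \eqref{eq:second} by $w-w_2$ and passing to the limit gives
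\[
(j'+kk')(w_0(\xi))=0\qquad\text{for $\mu$-almost every }\xi\in E_r .
\]
The function $w_0$ is injective on $E_r$. By Lemma \ref{lem:curv}, only finitely many $\xi\in E_r$ satisfy this equation. None of them is an atom of $\mu$, because $\varphi$ is continuous at every point of $E_r$. Hence $\mu(E_r)=0$, contradicting $r\in R$.
\end{proof}

\subsection{From Null Sets of Beliefs to Null Sets of Shocks}

\begin{proof}[Proof of Proposition \ref{prop:null}]
We may assume that $N$ is Borel. We divide the pairs $(x,c)$ with $x$ confounded at $c$ into countably many classes, according to the position of the cutoffs. For each class we exclude countably many $p$, independently of $N$, and show that the pairs with $x\in N$ involve only a null set of shocks.

\medskip\noindent\emph{Cutoffs on the same side of $0$.}
The function $D$ takes only countably many values on nondegenerate intervals of constancy. Exclude every $p$ such that $pd_1=(1-p)d_2$ for two such values $d_1,d_2>0$.

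Consider two confounded pairs $(x,c)$ and $(x',c')$ whose cutoffs $y,z$ and $y',z'$ are all nonpositive. Let $pd_1=(1-p)d_2>0$ and $pd_1'=(1-p)d_2'>0$ be the corresponding equalities. If $y<y'$ and $z>z'$, monotonicity of $D$ gives $d_1\le d_1'$ and $d_2\ge d_2'$, so both are equalities. Then $D=d_1$ on $(y,y')$ and $D=d_2$ on $(z',z)$, which we have excluded. By symmetry between the pairs, $(y'-y)(z'-z)\ge0$. By \eqref{eq:cutoffs}, this implies
\[
|x'-x|\ge\min\{|\alpha(c')-\alpha(c)|,\ |\beta(c')-\beta(c)|\}\ge\frac{4\,|c'-c|}{1+\max\{u,v\}} .
\]
Within this class, $c$ is therefore a Lipschitz function of $x$, and the image of $N$ is null. The same argument applies when both cutoffs are nonnegative.

\medskip\noindent\emph{Cutoffs on opposite sides of $0$.}
Fix a positive integer $M$ and consider the class $-M\le y_c\le0\le z_c\le M$. Define
\begin{align*}
\Gamma_1&=\{(y,\log d):\ -M\le y\le0,\ 0<d\in\D(y)\},\\
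\Gamma_2&=\{(-z,\log d):\ 0\le z\le M,\ 0<d\in\D(z)\},
\end{align*}
and let $r=\log(p/(1-p))$. Each $\Gamma_i$ is a chain, meaning that it is totally ordered in the coordinatewise order. For a confounded pair in this class there is a $\xi$ with
\begin{equation}\label{eq:chain}
(y_c,\xi)\in\Gamma_1,\qquad(-z_c,\xi+r)\in\Gamma_2 .
\end{equation}
For the class $-M\le z_c\le 0\le y_c\le M$, interchange the ranges of $y$ and $z$, replace $\log d$ by $-\log d$, and replace $r$ by $-r$. We again obtain two chains and \eqref{eq:chain}. The rest of the argument covers both classes.

Let $\varphi$ be the right-continuous version of the nondecreasing function
\[
\xi\longmapsto\sup\big(\{-M\}\cup\{y:\ (y,\xi')\in\Gamma_1\text{ for some }\xi'\le\xi\}\big).
\]
It is bounded, and $(y,\xi)\in\Gamma_1$ implies $\varphi(\xi-)\le y\le\varphi(\xi)$. Define $\psi$ from $\Gamma_2$ in the same way. Neither function depends on $p$. Exclude every $r$ with $\mu(E_r)>0$, and every $r$ for which $\varphi$ jumps at some $\xi$ while $\psi$ jumps at $\xi+r$. By Proposition \ref{prop:tangent}, this excludes countably many $p$.

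By \eqref{eq:chain}, the point $(y_c,-z_c)$ belongs to
\[
L=\bigcup_{\xi\in\R}\ [\varphi(\xi-),\varphi(\xi)]\times[\psi((\xi+r)-),\psi(\xi+r)] .
\]
Each set in this union is a point or a segment parallel to an axis, and only countably many are segments. So $L$ is a chain, and the sum of the coordinates maps it bijectively onto an interval $J$. Write the inverse map as $w\mapsto(Y(w),Z(w))$. The functions $Y$ and $Z$ are nondecreasing with $Y(w)+Z(w)=w$, so they are Lipschitz. Since $\frac{d}{dw}\alpha(c(w))=1/(1+\sigma(w))$, the function
\[
X(w)=Y(w)-\alpha(c(w))
\]
is also Lipschitz. For a confounded pair in our class, $w=\alpha(c)+\beta(c)$ lies in $J$ and $X(w)=x$. It is therefore enough to show that $T=X^{-1}(N)$ is null.

By (F1), there is a Borel set $T'\subset T$ of full measure in $T$, contained in the interior of $J$, on which $X'=0$. On $T'$ we have
\begin{equation}\label{eq:slopes}
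Y'=\frac1{1+\sigma}>0,\qquad Z'=\frac{\sigma}{1+\sigma}>0 .
\end{equation}
In particular, $Y$ is injective on $T'$, and no point of $T'$ corresponds to an interior point of one of the segments. Remove from $T'$ the points that correspond to endpoints of segments, and the points $w$ for which $\varphi$ takes the value $Y(w)$ more than once. Both sets are countable.

For each remaining $w$, we have $(Y(w),Z(w))=(\varphi(\xi),\psi(\xi+r))$, where $\varphi$ is continuous at $\xi$, $\psi$ is continuous at $\xi+r$, and $\varphi(\xi+h)\neq\varphi(\xi)$ for $h\ne0$. The numbers $w_h=\varphi(\xi+h)+\psi(\xi+r+h)$ differ from $w$ and tend to $w$ as $h\to0$. By \eqref{eq:slopes},
\[
\frac{\psi(\xi+r+h)-\psi(\xi+r)}{\varphi(\xi+h)-\varphi(\xi)}=\frac{Z(w_h)-Z(w)}{Y(w_h)-Y(w)}\longrightarrow\sigma(w).
\]
Thus $\xi\in E_r$, and so $Y(T')\subset\varphi(E_r)$. The image of a half-open interval under $\varphi$ has outer measure at most the $\mu$-measure of that interval. Since $\mu(E_r)=0$, the set $\varphi(E_r)$ is null. By (F1), $\int_{T'}Y'=0$, and \eqref{eq:slopes} shows that $T'$ is null. Hence $T$ is null.
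\end{proof}

\subsection{A Fixed Type Share}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
For $g\in\mathcal G$, the function $D$ is continuous on $\R$, and
\begin{equation}\label{eq:Dprime}
D'(\ell)=2(1-2s)\,s(1-s)\,g(s)\qquad\text{on }(\lo,\hi).
\end{equation}
Let $\Omega$ be the open set of $(x,c)\in\R\times C$ with $y_0,z_0,y_c,z_c\in(\lo,\hi)$. On $\Omega$, the function $G$ of \eqref{eq:G} has the continuous partial derivatives
\[
G_x=pD'(y_c)-(1-p)D'(z_c),\qquad G_c=p\,\alpha'(c)D'(y_c)+(1-p)\,\beta'(c)D'(z_c).
\]
Let $c^*$ be the unique zero of $\alpha+\beta$, and let $x^*=-\alpha(c^*)$. We have $c^*\ne0$ because $u\ne v$.

\medskip\noindent\emph{Step 1. Outside a set of first category, $g$ is strictly positive and none of the following systems has a solution:}
\begin{enumerate}
\item[(1)] $G(x,0)=G_x(x,0)=0$, with $(x,0)\in\Omega$;
\item[(2)] $G(x,0)=G_c(x,0)=0$, with $(x,0)\in\Omega$;
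\item[(3)] $G(x,0)=G(x,c)=G_c(x,c)=0$, with $(x,c)\in\Omega$ and $c\notin\{0,c^*\}$;
\item[(4)] $G(x^*,0)=0$, with $(x^*,0)\in\Omega$.
\end{enumerate}

Smooth functions that are bounded away from zero are dense in $\mathcal G$. To see this, mix $g$ with a small multiple of the element of $\mathcal G$ that is proportional to $e^{\kappa s}$ for a suitable $\kappa$. Then approximate uniformly by a smooth function, and restore the two moment conditions by adding a small affine function. Positivity on a given compact interval is therefore an open and dense condition, and positivity everywhere is generic.

We next describe a supply of perturbations. Let $\chi$ be smooth with compact support in $(\lo,\hi)$ and $\chi'(0)=0$. Then
\[
g_\chi(s)=\frac{\chi'(\ell)}{2(1-2s)s(1-s)}
\]
is smooth with compact support, and $\int(1-2s)g_\chi\,ds=0$. Call $\chi$ \emph{admissible} if also $\int g_\chi\,ds=0$. In that case, adding $g_\chi$ to $g$ preserves both moments and adds $\chi$ to $D$. For a nonzero, nonnegative bump $\chi$ supported away from $0$, integration by parts gives
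\[
\int g_\chi\,ds=-\int\chi(\ell)\,\frac{d}{d\ell}\Big(\frac1{2(1-2s)}\Big)\,d\ell<0 .
\]
So any $\chi$ can be made admissible by adding a multiple of a bump that avoids any given finite set. It follows that the values and first derivatives of an admissible $\chi$ at finitely many points can be prescribed freely, except that $\chi'(0)=0$.

Each of the four systems has $m$ equations in $m-1$ unknowns, for some $m$. At each point of its domain, the left sides are $m$ linear functionals of $D$. We claim that they are linearly independent on the admissible functions. In (1), (2) and (4), this follows from $y_0\neq z_0$. In (3), the last functional involves only derivatives, and it is nonzero because $y_c\neq z_c$. The first two are nonzero and involve only values. They can be proportional only if $\{y_c,z_c\}=\{y_0,z_0\}$. As $c\ne0$, this would mean $y_c=z_0$ and $z_c=y_0$. These equations give $c=\frac{u-v}{1+v}$ and $c=\frac{u-v}{1+u}$, which is impossible. The claim follows.

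Thus each point of the domain has a compact neighborhood $U$, and admissible $\chi_1,\dots,\chi_m$, such that the matrix of the $m$ functionals evaluated at the $\chi_i$ is invertible throughout $U$. The set of $g$ for which the system has no solution in $U$ is open, by \eqref{eq:Dprime} and compactness.

This set is also dense. Let $g$ be smooth and bounded away from zero. For small $\theta\in\R^m$, the function $g+\sum_i\theta_ig_{\chi_i}$ belongs to $\mathcal G$. Inverting the matrix shows that its system has a solution in $U$ only if $\theta$ lies in the image of $U$ under a smooth map into $\R^m$. This image is null because $U$ has dimension $m-1$. Countably many sets $U$ cover each domain, which completes Step 1.

\medskip\noindent\emph{Step 2. For $g$ as in Step 1, $\Sigma_p$ has no accumulation point in $C$.}

Suppose that distinct $c_n\in\Sigma_p$ converge to $c\in C$, with corresponding beliefs $x_n$. By Rolle's theorem, $G_c(x_n,\cdot)$ vanishes at some shock between $0$ and $c_n$. Since $g>0$, the two cutoffs at that shock cannot be both positive or both negative. These shocks stay in a compact subset of $C$, so the sequence $x_n$ is bounded. Passing to a subsequence, $x_n\to x$, and $G(x,0)=G(x,c)=0$.

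The cutoffs $y_0,z_0$ of $x$ lie in $[\lo,\hi]$. They cannot both be endpoints, because $0<|y_0-z_0|<\hi-\lo$. So $x$ is confounded at $0$, and by Proposition \ref{prop:mixed} it is also confounded at $c$. Hence $(x,c)\in\Omega$.

Since (1) has no solution, $x$ is an isolated zero of $G(\cdot,0)$, and $x_n=x$ for large $n$. Then $G(x,c_n)=0$ for large $n$, so $G_c(x,c)=0$. Since (2) and (3) have no solution, $c=c^*$. At this shock $y_c=z_c$, so $G_c(x,c)=0$ forces $D'(y_c)=0$. This means $y_c=0$, that is, $x=x^*$. We have obtained a solution of (4), a contradiction.
\end{proof}

\subsection{The Exceptions Are Necessary}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $D_0\not\equiv0$ be continuous, nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$ and zero at $\pm\infty$. Suppose that the nonnegative measure $dD_0/(1-2s)$ is finite, and normalize it to a probability measure $\omega$. Then $\int(1-2s)\,d\omega=0$. So $dF^A=2s\,d\omega$ and $dF^B=2(1-s)\,d\omega$ define an atomless private signal whose $D$ is a positive multiple of $D_0$. Scaling does not affect which beliefs are confounded. For (a) and (b), it therefore suffices to construct $D_0$.

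\medskip\noindent(a) Take $x=\frac12\log(uv)$, so that $y_0=-z_0\neq0$. For small $\varepsilon$, as $c$ ranges over $[-\varepsilon,\varepsilon]$, the cutoffs $y_c$ and $z_c$ range over two compact intervals on opposite sides of $0$. Let $\kappa=1$ if $y_0<0$, and $\kappa=-1$ otherwise. On these intervals define
\[
D_0(y_c)=(1-p)\,e^{\kappa c},\qquad D_0(z_c)=p\,e^{\kappa c}.
\]
The derivative of $D_0$ is positive on the left interval and negative on the right one. Choose $D_0(0)$ larger than all these values. Extend $D_0$ so that it vanishes at $s=0$ and $s=1$ and satisfies $dD_0/ds=(1-2s)g_0(s)$, with $g_0$ positive and continuous on $[0,1]$. This is possible: on each of the four remaining intervals, we only need a positive continuous function with given positive boundary values and a given positive integral against $|1-2s|$. The belief $x$ is confounded at every $c\in[-\varepsilon,\varepsilon]$.

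\medskip\noindent(b) We may assume $Q\neq\emptyset$. Let $\Delta=|\log(u/v)|=|y_0-z_0|$. Choose a continuous nondecreasing map $\theta$ from $[0,\Delta]$ onto $[0,1]$ that takes each value in $\{0,1\}\cup Q\cup(1-Q)$ on a nondegenerate interval. One example is the quantile function of a measure of mass $\Delta$ on $[0,1]$ with full support and an atom at each of these values. Put
\[
D_0(\ell)=\theta(\ell+\Delta)\ \text{ on }[-\Delta,0],\qquad D_0(\ell)=1-\theta(\ell)\ \text{ on }[0,\Delta],
\]
and $D_0=0$ elsewhere. This function is constant near $0$, so $dD_0/(1-2s)$ is finite.

Let $p\in Q$. If $u>v$, then $z_0=y_0+\Delta$, and we choose $x$ so that $z_0$ is interior to $\theta^{-1}(1-p)$. If $u<v$, then $y_0=z_0+\Delta$, and we choose $x$ so that $y_0$ is interior to $\theta^{-1}(p)$. In both cases, $D_0(y_c)=1-p$ and $D_0(z_c)=p$ for all small $c$. So $x$ is confounded at all small $c$, and in particular $0\in C$.

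\medskip\noindent(c) For countability we count zeros of analytic functions, following \cite{W}. The function $G(\cdot,0)$ is not identically zero. Otherwise $D(\ell+\Delta)/D(\ell)$ would be constant, which is impossible for a positive function that vanishes at both $\pm\infty$. So only countably many beliefs are confounded at $0$.

For any $x$, the function $G(x,\cdot)$ is not identically zero either. Indeed, since $(u,v)\ne(1,1)$, there is an endpoint of $I$ at which exactly one of $\alpha,\beta$ diverges, and $G(x,\cdot)$ has a nonzero limit there. So each belief is confounded at only countably many shocks, and $\Sigma_p$ is countable.

Now fix $c\in I\setminus\{0\}$ and consider the continuous function
\[
x\longmapsto D(y_c)D(z_0)-D(z_c)D(y_0).
\]
If $c>0$, it is nonnegative when all four cutoffs are negative, and nonpositive when all four are positive. If $c<0$, the signs are reversed. So it vanishes at some $x$. This belief is confounded at both $0$ and $c$ for the share $p=D(z_0)/(D(y_0)+D(z_0))$. The countable sets $\Sigma_p$ therefore cover $I\setminus\{0\}$, and uncountably many of them must be nonempty.
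\end{proof}

\section{Conclusion}

In the model with two states and two opposed types, the fragility of confounded learning does not depend on the signal being generic or smooth. Whatever the signal, confounding can withstand a positive measure of shocks for only countably many population shares. For the other shares, signals of unbounded strength yield complete learning under almost every shock that gives neither type a dominant action.

Our results concern limits and give no rate. When the shock is small, actions near a formerly confounded belief carry little information, and it would be useful to know how long the public belief stays there. It is also natural to ask for a counterpart of Theorem \ref{thm:main} with more than two states, where behavior is no longer described by scalar cutoffs.

\end{document}
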